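# The maximum Gomory-Chvátal rank in the 0/1-cube with k ≥ 2 types of coordinates is Θ(nk log(2n/k))

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the largest Gomory-Chvátal rank of a rational polytope $P\subseteq[0,1]^n$ whose integer points are invariant under permutations within $k$ blocks of coordinates is $\Theta(nk\log(2n/k))$ for $2\le k\le n$, the maximum being taken over all block sizes. For two blocks of sizes $n-r\ge r$ it is $\Theta(n\log(r+2))$.

## 1 Introduction

The Gomory-Chvátal rank of a polytope counts the rounds of cuts needed to reach its integer hull. For polytopes in the 0/1-cube, Eisenbrand and Schulz [5] proved an upper bound of $O(n^2\log n)$ and found examples of rank $(1+\epsilon)n$. Rothvoß and Sanità [9] raised the lower bound to $\Omega(n^2)$, and Del Pia [4] recently lowered the upper bound to $O(n^2)$.

The early examples are very symmetric. Those of Pokutta and Stauffer [8], of rank at least $(1+1/e-o(1))n$, treat all coordinates alike. Kızılkale [7] obtains rank at least $7n/6-4$ from $n-1$ interchangeable coordinates and one coordinate of a second type. The quadratic example of [9] has linearly many different weights. We ask what lies in between. How large can the rank be if $r$ coordinates have the second type, or if there are $k$ types? Symmetry has been studied for lift-and-project hierarchies [6], but we know of no work on this question. For two types, the results above leave the whole range from $n$ to $n^2$ open.

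We answer both questions up to absolute constant factors. For blocks of sizes $n-r\ge r\ge0$ the largest rank is $\Theta(n\log(r+2))$. So Kızılkale's symmetry pattern can only give linear rank, while two types are already enough for rank of order $n\log n$. For $k\ge2$ blocks of unrestricted sizes the largest rank is $\Theta(nk\log(2n/k))$. The case $k=n$ consists of the theorems of [4] and [9], and we claim nothing new there. For $k=o(n)$ both bounds improve on the earlier ones.

## 2 Preliminaries

The closure $P'$ of a rational polytope $P$ is the set of points satisfying $c^tx\le\lfloor\max_{y\in P}c^ty\rfloor$ for all $c\in\mathbb Z^n$. We write $P^{(t)}$ for the $t$-th closure. The rank is the least $t$ with $P^{(t)}=P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. The set $P'$ is again a rational polytope, and $F'=P'\cap F$ for every face $F$ of $P$ [10, Section 23.1].

For $S\subseteq\{0,1\}^n$ define the *expansion*
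$$E(S)=\{x\in[0,1]^n:\ \|x-y\|_1\ge\tfrac12\ \text{ for all }y\in\{0,1\}^n\setminus S\}.$$
Its set of integer points is $S$. This is the relaxation used in [7] and [1]. The polytope $E(\emptyset)$ has rank $n$ [3], and no polytope in the cube without integer points has larger rank [2].

Partition the coordinates into blocks of sizes $n_1,\dots,n_k$. A set is *invariant* if all permutations within the blocks preserve it. If $S$ is invariant, so are $E(S)$ and its closures.

A vector is *sorted* if it is nonincreasing in each block. We write $[a_1,\dots,a_k]$ for the sorted 0/1 vector with $a_b$ ones in block $b$. Every sorted point of the cube is the mean of a random vector $[A_1,\dots,A_k]$. If $S$ is invariant and $[\mathbb EA_1,\dots,\mathbb EA_k]\in S$, then this point lies in $\operatorname{conv}S$, because the convex hull of an orbit is a product of hypersimplices.

By the rearrangement inequality, a sorted point lies in the closure of an invariant polytope as soon as it satisfies the cuts with sorted $c$. Likewise, a sorted point outside an invariant polytope is separated from it by a sorted $c$.

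For sorted $c$, the partial sums of $c$ in block $b$ form a concave function $f_b$ on $\{0,\dots,n_b\}$. After subtracting $\beta$ from $f_1$, the *slack* of the inequality $c^tx\le\beta$ at a sorted point is
$$s(x)=\beta-c^tx=-\sum_b\mathbb E f_b(A_b).$$
Thus a *sorted inequality* is a tuple of concave functions. It is valid for an invariant $S$ exactly when $\sum_bf_b(a_b)\le0$ for all $[a_1,\dots,a_k]\in S$. We call it *integral* if the functions take integer values.

Let $m\ge4$ be a power of two. Number the dyadic subintervals of $[0,m]$ of length at least 2 as $I_1,\dots,I_{m-1}$, so that $I_1=[0,m]$ and, for $v<m/2$, the halves of $I_v$ are $I_{2v}$ and $I_{2v+1}$. For a function $\varphi$ on $\{0,\dots,m\}$ and $I_v=[a,a']$ put
$$\kappa_v(\varphi)=2\varphi\big(\tfrac{a+a'}2\big)-\varphi(a)-\varphi(a').$$
Given a positive integer $\lambda$, put $L=\lambda m$ and $\ell_v=\lambda|I_v|/2$. For a function $F$ on $\{0,\dots,L\}$, we define $\kappa_v(F)$ by applying $\kappa_v$ to $j\mapsto F(\lambda j)$.

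**Lemma 1.**

(a) *The numbers $\varphi(0)$, $\varphi(m)$ and $\kappa_v=\kappa_v(\varphi)$ can be prescribed freely. If $0\le\kappa_{v+1}\le\kappa_v/4$ for all $v$, then $\varphi$ is concave. If moreover $\varphi(0)=\varphi(m)=0$, then $0\le\varphi\le\kappa_1$.*

(b) *If $F$ is concave and integer valued and $v<m/2$, then $\operatorname{dist}(\kappa_v(F),\ell_v\mathbb Z)\le\kappa_{2v}(F)+\kappa_{2v+1}(F)$.*

*Proof.* (a) The function $\varphi$ is an affine function plus, for each $v$, a tent of height $\kappa_v/2$ supported on $I_v$. At the midpoint of $I_v$, this tent lowers the slope by $2\kappa_v/|I_v|$. The tents that end there raise it by at most $2\sum_{i\ge1}2^i4^{-i}\kappa_v/|I_v|=2\kappa_v/|I_v|$. This gives concavity, and adding the heights gives the bound.

(b) On $\lambda I_{2v}$ the function $F$ has $\ell_v$ nonincreasing integer increments. Their distances from an integer median add up to $\kappa_{2v}(F)$, so their sum is within $\kappa_{2v}(F)$ of $\ell_v\mathbb Z$. The same holds on $\lambda I_{2v+1}$ with $\kappa_{2v+1}(F)$. Finally, $\kappa_v(F)$ is the difference of the two sums. □

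## 3 Polytopes $P\subseteq[0,1]^n$ with few types and maximum rank

### 3.1 Definition of P

We define two families. In each we specify concave functions $f_b^*$, let $S$ be the union of the orbits of all $[a_1,\dots,a_k]$ with $\sum_bf_b^*(a_b)=0$, and set $P=E(S)$. The functions $f_b^*$ form a valid inequality, whose slack we call $s^*$.

Each family also comes with a vector $\gamma\in[0,1]^d$ and a number $H\ge1/2$ such that
$$\sum_{i=1}^d\operatorname{dist}(\tau\gamma_i,\mathbb Z)\ge\frac d{128}\min(\tau,1)\qquad\text{for }0\le\tau\le H.\tag{1}$$

**First family.** There are two blocks of sizes $n-r\ge r$, where $r$ exceeds a large constant. Take $d=1$, $\gamma_1=1$ and $H=1/2$, so that (1) holds. Let $m$ be the largest power of two with $m^5\le r$, and put
$$\lambda=\lfloor (n-r)/(2m)\rfloor,\qquad T=12m,\qquad J=mT,\qquad\Lambda=12J^2.$$

Let $\varphi_0$ vanish at $0$ and $m$ and have $\kappa_v(\varphi_0)=2^{-12v}$. We encode its values by digits. For each $j=0,\dots,m-1$, start from $w=\varphi_0(j)$ and replace $w$ by $3\zeta-2w$ a total of $T$ times, each time choosing the integer $\zeta$ so that the result lies in $[-3/2,3/2]$. Call the successive choices $\zeta_{jT},\dots,\zeta_{jT+T-1}$. They lie in $\{-1,0,1\}$. Now define
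$$w_J=0,\qquad w_i=(3\zeta_i-w_{i+1})/2\quad(0\le i<J),\qquad\varphi(j)=w_{jT}.$$
Then $|w_i|\le3$. Each backward step halves errors, so $|\varphi(j)-\varphi_0(j)|\le2^{3-T}$. Hence $|\varphi|\le1/2$, and the numbers $\eta_v=\kappa_v(\varphi)$ satisfy $\eta_1\le1$ and $0<\eta_{v+1}\le2^{-10}\eta_v$. By Lemma 1, $\varphi$ is concave.

Put $u_i=12Ji+w_i$, so that $u_J=\Lambda$. For $i<J$ the number
$$t_i=(2u_i+u_{i+1})/3=12Ji+4J+\zeta_i$$
is an integer in $[0,\Lambda]$. For $0\le i\le J$ and $0\le j\le m$ define the positions
$$p_i=\tfrac32i(i+1),\qquad a_j=p_J+\lambda(m-j),\qquad a_j'=\tfrac12(m-j)(m-j+1),\qquad o=a_0'+1.$$
Since $p_J$ and $o+\Lambda$ are $O(m^4)$, we have $a_0\le n-r$ and $o+\Lambda\le r$. Define $f^*$ on the first block and $g^*$ on the second by
$$f^*(p_i)=u_i,\qquad f^*(a_j)=g^*(a_j')=u_{jT},\qquad g^*(o)=0,\qquad g^*(o+\Lambda)=\Lambda,$$
interpolating linearly and prolonging the last pieces.

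The slope of $f^*$ on $[p_i,p_{i+1}]$ is within $2/(i+1)$ of $4J/(i+1)$, so these slopes are positive and decreasing. Beyond $p_J$ the function is decreasing and concave, since $u_{jT}=12JTj+\varphi(j)$. The $i$-th slope of $g^*$, for $i\le m$, is within $1/i$ of $-12JT/i$, and the remaining two slopes are $-\varphi(0)$ and $1$. So $f^*$ is concave and $g^*$ is convex.

We take $f_1^*=f^*$ and $f_2^*=-g^*$. The set $S$ then contains
$$[p_i+i+1,\ o+t_i]\ \ (i<J),\qquad[p_J,\ o+\Lambda],\qquad[p_{jT},\ a_j'],\qquad[a_j,\ a_j'].\tag{2}$$

**Second family.** Here $k\ge770$ and $n/k$ exceeds a large constant. Put
$$h=16\lfloor(k-2)/768\rfloor,\qquad d=4h,\qquad H=2^{h/16},\qquad\rho=2^{-h}/(2h).$$
Take bits $\xi_1,\dots,\xi_{2h}$ with $\xi_1=1$ and $\xi_2=\dots=\xi_h=0$. With $\gamma_0=0$, let
$$\gamma_i=(\gamma_{i-1}+\xi_i)/2\quad(1\le i\le2h),\qquad\gamma_i=1\quad(2h<i\le4h).$$
In particular $\gamma_h=2^{-h}$. As in [9], a random choice makes $\gamma$ hard to approximate.

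**Lemma 2.** *The bits $\xi_{h+1},\dots,\xi_{2h}$ can be chosen so that (1) holds.*

*Proof.* Choose them independently and uniformly. Let $t\in[1,H]$ be an integer and let $2^e$ be the largest power of two dividing it. For $h<j\le3h/2$, the value of $t\gamma_{j+e}$ modulo 1 depends only on $\xi_1,\dots,\xi_j$, and flipping $\xi_j$ shifts it by $1/2$. Given the earlier bits, it is therefore at distance at least $1/4$ from $\mathbb Z$ with probability at least $1/2$.

By Hoeffding's inequality this happens for at least $h/8$ indices $j$, except with probability at most $\exp(-h/16)$. Since $H\exp(-h/16)<1$, some choice gives $\sum_{i\le2h}\operatorname{dist}(t\gamma_i,\mathbb Z)\ge h/32=d/128$ for all such $t$.

Now let $\tau\in[0,H]$ and let $t$ be a nearest integer. The entries with $i>2h$ contribute $2h|\tau-t|$ to (1), which suffices if $t=0$. If $t\ge1$, the other entries contribute at least $d/128-2h|\tau-t|$. □

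Let $m$ be the largest power of two with $m^2\le n/k$, and let $\lambda=\lfloor n/(2km)\rfloor$. Let $\varphi$ vanish at $0$ and $m$ and have $\kappa_v(\varphi)=\rho^v$. Let $\Phi$ be the piecewise linear function on $[0,L]$ with $\Phi(\lambda j)=\varphi(j)$.

We use $d$ groups of 12 blocks of size $L$, and give each block of group $i$ the function $\gamma_i\Phi$. These blocks use at most $n/2$ coordinates. We add one block of size $2m$ and one block containing all remaining coordinates, of which there are at least $4m^2$. Altogether there are $48h+2\le k$ blocks.

A *mode* is one of the following $2m-3$ maps $\nu:\{1,\dots,d\}\to\{1,\dots,m-1\}$:

- the constant map with value $v$, for $v\le m-1$;
- the map with $\nu(h)=v$ and $\nu(i)=v+1$ for $i\ne h$, for $v\le m-2$.

Number the modes $t=1,\dots,2m-3$. For mode number $t$, with map $\nu$, and for $\sigma\in\{-3,\dots,3\}^d$, prescribe the number of ones in each block as follows. In group $i$, assign the left endpoint of $\lambda I_{\nu(i)}$ to $3+\sigma_i$ blocks, the right endpoint to another $3+\sigma_i$ blocks, and the midpoint to the rest. Assign $t$ and $t^2$ to the last two blocks. Let $y(t,\sigma)$ be the average of all sorted 0/1 vectors obtained in this way.

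Let $\theta_t$ be the sum of the functions of the first $12d$ blocks at such a vector with $\sigma=0$, and put $\theta_t=0$ if $t$ is not the number of a mode. Then $0\le\theta_t\le12d\rho\le1/2$. The last two blocks receive the concave functions $t\mapsto-t^2-\theta_t$ and $a\mapsto a$. This completes the definition.

### 3.2 Analysis of the two families

A *test point* is a sorted point $y\in P_I$ with $s^*(y)=0$. The test points form a convex set.

Consider a real quantity $X$ that depends on a valid integral sorted inequality with slack $s$. We call $X$ *controlled* if $|X|\le Cs(y)$, where $C$ is an absolute constant and the test point $y$ does not depend on the inequality. By convexity, a linear combination of controlled quantities is controlled if their constants are uniformly bounded and the absolute values of the coefficients have bounded sum.

**Lemma 3.** *In each family there are a sorted point $z\in P$ with $s^*(z)<0$ and positive numbers $\eta_1,\dots,\eta_{m-1}$ with*
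$$d\eta_1\le24,\qquad\eta_{v+1}\le\eta_v/(1024H),$$
*such that the following holds. Every valid integral sorted inequality determines integer valued concave functions $F_1,\dots,F_d$ on $\{0,\dots,L\}$ for which, with $V=-s(z)$, the quantity*
$$\sum_{i=1}^d|\kappa_v(F_i)-V\eta_v\gamma_i|$$
*is controlled, uniformly in $v$.*

*Proof for the first family.* We use the numbers $\eta_v$ already defined. Write the inequality as $f(a)\le g(a')$, with $f$ concave and $g$ convex. Adding an integer to both, assume $g(o)=0$, and put $U=g(o+\Lambda)/\Lambda$.

In the first point of (2), replace the two entries by random variables with the same means, supported on $\{p_i,p_{i+1}\}$ and $\{o,o+\Lambda\}$. This gives a test point, because $f^*$ and $g^*$ are linear on these intervals. Its slack is
$$s_i=Ut_i-(2f(p_i)+f(p_{i+1}))/3.$$
The second point of (2) has slack $s_J=U\Lambda-f(p_J)$. The errors $D_i=f(p_i)-Uu_i$ satisfy $2D_i+D_{i+1}=-3s_i$ and $D_J=-s_J$. Therefore
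$$|D_i|\le\tfrac32\sum_{l=i}^J2^{i-l}s_l,$$
and $D_i$ is controlled. The difference $f(a_j)-f(p_{jT})$ is also controlled, being the difference of the slacks at the last two points of (2).

Put $F_1(a)=f(p_J+L-a)$. We have shown that $F_1(\lambda j)-U(12JTj+\varphi(j))$ is controlled for each $j$. Hence so is $\kappa_v(F_1)-U\eta_v$.

Let $z$ be the mean of $[p_J,A]$, where $A=o$ with probability $1/\Lambda$ and $A=o+\Lambda$ otherwise. It has $\Lambda$ coordinates equal to $1-1/\Lambda$, so $z\in P$. Finally $V=U-s_J$, so we may replace $U$ by $V$. The same computation gives $s^*(z)=-1$.

*Proof for the second family.* Let $F_i$ be the sum of the twelve functions of the inequality in group $i$. For mode $t$ with map $\nu$ we have
$$s(y(t,\sigma))=s(y(t,0))+\tfrac1{12}\sum_i\sigma_i\kappa_{\nu(i)}(F_i).$$
Each 0/1 vector in the average $y(t,\sigma)$ has $s^*=\sum_i\sigma_i\gamma_i\rho^{\nu(i)}$. If this sum vanishes, then both $y(t,\pm\sigma)$ are test points and have nonnegative slack. Thus
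$$\sum_i\sigma_i\gamma_i\rho^{\nu(i)}=0\quad\Longrightarrow\quad\Big|\sum_i\sigma_i\kappa_{\nu(i)}(F_i)\Big|\le12\,s(y(t,0)).\tag{3}$$

Take the constant mode with value $v$. Write $\bar s=s(y(t,0))$, $K_0=0$, $K_i=\kappa_v(F_i)$ and $Q_v=\sum_{i>2h}K_i$. Put $D_i=K_i-\gamma_iQ_v/(2h)$.

First let $\sigma$ be $+1$ on the $h$ largest of $K_{2h+1},\dots,K_{4h}$, $-1$ on the other $h$, and zero elsewhere. By (3), the distances of these numbers from their median add up to at most $12\bar s$. Passing to the mean gives $\sum_{i>2h}|D_i|\le24\bar s$.

Next let $e_i$ be the unit vectors, with $e_0=0$. Every vector $\sigma=\sum_{i=1}^{2h}\pm(2e_i-e_{i-1}-\xi_ie_{2h+i})$ lies in $\{-3,\dots,3\}^d$ and is orthogonal to $\gamma$. Choosing the signs suitably in (3) gives
$$\sum_{i=1}^{2h}|2D_i-D_{i-1}-\xi_iD_{2h+i}|\le12\bar s.$$
So $\sum_{i=1}^{2h}|2D_i-D_{i-1}|\le36\bar s$. Since $D_0=0$, it follows that $\sum_{i=1}^{2h}|D_i|\le36\bar s$. We conclude that
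$$\sum_{i=1}^d\Big|\kappa_v(F_i)-\frac{Q_v}{2h}\gamma_i\Big|\quad\text{is controlled.}\tag{4}$$

In the nonconstant mode with $\nu(h)=v$, apply (3) to $\sigma=e_h-\sum_{i>2h}e_i$. This is allowed because $\gamma_h=2h\rho$, and it shows that $\kappa_v(F_h)-Q_{v+1}$ is controlled. Together with the term $i=h$ of (4), this shows that $Q_{v+1}-\rho Q_v$ is controlled.

Let $z=y(t,-\sum_{i>2h}e_i)$, where $t$ is the constant mode with value 1. All coordinates of $z$ in group 1 are $1/4$ or $3/4$, so $z\in P$. Also $s^*(z)=-2h\rho<0$ and $12V=Q_1-12s(y(t,0))$. Summing a geometric series, we see that $Q_v-12\rho^{v-1}V$ is controlled, uniformly in $v$. Since $\sum_i\gamma_i\le4h$, the claim follows from (4) with $\eta_v=6\rho^{v-1}/h$. □

**Lemma 4.** *There is an absolute constant $c_0\in(0,1/256]$ with the following property. Let $v<m/2$ and $W_v=c_0d\ell_v$. Then there is a test point $y_v$ such that every valid integral sorted inequality with $\tau:=V\eta_v/\ell_v\in[0,H]$ satisfies $s(y_v)\ge W_v\min(\tau,1)$.*

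*Proof.* Combine Lemma 1(b) with Lemma 3 for $v$, $2v$ and $2v+1$. For some test point $y_v$ and an absolute constant $C\ge1$ we get
$$\ell_v\sum_i\operatorname{dist}(\tau\gamma_i,\mathbb Z)\le Cs(y_v)+dV(\eta_{2v}+\eta_{2v+1}).$$
Since $\tau\le2H\min(\tau,1)$, the last term is at most $2d\ell_v\tau/(1024H)\le d\ell_v\min(\tau,1)/256$. Now apply (1) and take $c_0=1/(256C)$. □

We now follow a point along segments. The estimate for a single segment is the one used in [7, Lemma 7] and [9, Lemma 3]. Here we change the segment once for each interval $I_v$.

**Lemma 5.** *In both families, the rank of $P$ is $\Omega(dL\log m\cdot\log(4H))$.*

*Proof.* Since $r$, respectively $n/k$, is large, we have $W_v\ge c_0\lambda\ge64$. Put
$$\epsilon_v=\frac{W_v\eta_v}{2\ell_v}=\frac{c_0d\eta_v}2<\frac12.$$
Consider a point $x=\epsilon z+(1-\epsilon)y$, where $y$ is a test point. Say that $x$ is *in stage $v$* if $\epsilon_v/(4H)\le\epsilon\le\epsilon_v$ and $y$ is a convex combination of test points in which $y_v$ has weight at least $1/2$ in $x$. Such a point is sorted, and it lies outside $P_I$ because $s^*(x)<0$.

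We claim that if $x\in P^{(t)}$ is in stage $v$, then
$$\hat x=\hat\epsilon z+(1-\hat\epsilon)y\in P^{(t+1)},\qquad\text{where }\hat\epsilon=(1-8/W_v)\epsilon.$$
Let $c$ be sorted and integral, and let $s$ be the slack of $c^tx\le\max_{y'\in S}c^ty'$. If $s(x)\ge0$, then $s(\hat x)\ge0$, so $\hat x$ satisfies the cut given by $c$.

Otherwise $\epsilon V>(1-\epsilon)s(y)\ge s(y_v)/2$. In particular $\tau=V\eta_v/\ell_v$ is positive, and there are two cases.

- If $\tau\le H$, Lemma 4 gives $W_v\tau/2\ge\epsilon V>W_v\min(\tau,1)/2$. This forces $\tau>1$ and $\epsilon V>W_v/2$.
- If $\tau>H$, then $\epsilon V\ge\epsilon_vV/(4H)=W_v\tau/(8H)>W_v/8$.

In both cases $c^t(x-\hat x)=(\epsilon-\hat\epsilon)(V+s(y))\ge1$. Hence $\hat x$ satisfies the cut, which proves the claim.

Start from $\epsilon_1z+(1-\epsilon_1)y_1$. In stage $v$ we begin with $\epsilon=\epsilon_v$ and apply the claim $\lfloor W_v\ln(4H)/16\rfloor$ times. The weight of $y_v$ only grows, and $1-8/W_v\ge\exp(-16/W_v)$, so we remain in stage $v$.

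At the end of the stage, $\epsilon\ge\epsilon_v/(4H)\ge2\epsilon_{v+1}$. A convex combination of the current point with $y_{v+1}\in P_I$ therefore starts stage $v+1$ inside the same closure.

Running through all $v<m/2$ takes at least $\frac1{32}\ln(4H)\sum_{v<m/2}W_v$ rounds, and $\sum_{v<m/2}\ell_v=\frac L2(\log_2m-1)$. □

### 3.3 Analysis of arbitrary polytopes

Now let $P\subseteq[0,1]^n$ be any rational polytope whose set $S$ of integer points is nonempty and invariant. We do not assume that $P$ itself is invariant.

As in Eisenbrand and Schulz [5], we reach an inequality through a sequence of coarser approximations and use induction over the faces of the cube. Rothvoß and Sanità [9] suggested that Dirichlet's theorem could improve such bounds. The additional difficulty here is that the approximations must stay sorted.

**Lemma 6.** *Let $[0,1]^n=K_0\supseteq\dots\supseteq K_T\supseteq S$. Suppose that $K_t$ arises from $K_{t-1}$ by adding integral inequalities $c^tx\le\beta$ for which $c^tx\le\beta+1$ is valid on $K_{t-1}$. Then $P^{(2n+2T)}\subseteq K_T$.*

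*Proof.* We show that $P^{(2q+2t)}\cap F\subseteq K_t$ for every $q$-dimensional face $F$ of the cube. This is clear if $q=0$ or $t=0$. Otherwise let $Q=P^{(2q+2t-2)}\cap F$. By induction, $Q\subseteq K_{t-1}$, and the intersection of $Q$ with any facet of $F$ lies in $K_t$.

For an added inequality, the face $Z=Q\cap\{x:c^tx=\beta+1\}$ of $Q$ therefore misses all facets of $F$. Some coordinate lies strictly between 0 and 1 throughout $Z$, so $Q'\cap Z=Z'=\emptyset$. Thus $c^tx<\beta+1$ on $Q'$, and $c^tx\le\beta$ on $Q''=P^{(2q+2t)}\cap F$. □

Put $\Delta_j=[3^{-j}/2,\ 3^{1-j}/2]$.

**Lemma 7.** *Let $x\in\mathbb R^D$ and let $M$ be a positive integer. For all but at most $D\log_2M$ indices $j\ge1$, there is a $q\in\Delta_j$ such that every entry of $qx$ is at distance less than $1/M$ from $\mathbb Z$.*

*Proof.* Suppose that $B$ is a finite set of exceptional indices with $2^{|B|}>M^D$. Divide the torus $\mathbb R^D/\mathbb Z^D$ into $M^D$ half-open boxes of side $1/M$. Two of the points $\sum_{j\in A}3^{-j}x$, with $A\subseteq B$, fall into the same box. Up to sign their difference is $qx$ with $q\in\Delta_j$, where $j$ is the least index at which the two subsets differ. So $j$ is not exceptional, a contradiction. □

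**Lemma 8.** *Let $f$ be concave on $\{0,\dots,N\}$ and let $w$ be a positive integer. Suppose that $\operatorname{dist}(f(iw)/w,\mathbb Z)<1/4$ for all integers $0\le i\le N/w$. Then some integer valued concave function $g$ satisfies $0\le g-f\le4w$.*

*Proof.* Let $G_i$ be the integer nearest to $f(iw)/w$. Call $[iw,(i+1)w]\subseteq[0,N]$ a *cell*, with *label* $G_{i+1}-G_i$. The second differences of $G$ are integers smaller than 1, so the labels are nonincreasing.

Fix $a$, and choose an integer $t$ such that the increments of $f$ are at least $t$ to the left of $a$ and at most $t+1$ to its right. Either all cells in $[a,N]$ have label at most $t$, or all cells in $[0,a]$ have label at least $t+1$.

In the first case consider $f(a')-f(a)-t(a'-a)$. For $a'\le a$ it is nonpositive. For $a'>a$, the cells contained in $[a,a']$ contribute at most $w/2$ in total, because their sum telescopes. Fewer than $2w$ increments remain, and each contributes at most 1. So the line of slope $t$ with value $\lceil f(a)+5w/2\rceil$ at $a$ lies above $f$. The second case is symmetric, with slope $t+1$.

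Let $g$ be the minimum of these lines over all $a$. □

Let $\|c\|$ be the maximum minus the minimum of $c^tx$ over the sorted points of the cube. This is a norm. It equals $\sum_b(\max f_b-\min f_b)$, where the $f_b$ are the partial sums of $c$, and it is at most $\|c\|_1$. A *run* of a sorted vector is a maximal set of equal entries within one block.

**Lemma 9.** *Let $c$ be sorted with at most $R$ runs, where $k\le R\le n$. Let $\delta_j$ be the minimum of $\|c'-qc\|$ over all $q\in\Delta_j$ and all sorted integral $c'$. Then $\sum_{j\ge1}\delta_j=O(nk\log(2R/k))$.*

*Proof.* Let $\mu(u)$ be the number of $j\ge1$ with $\delta_j>u$. Rounding to nearest integers preserves sortedness. In particular $\delta_j\le n$, and $\sum_j\delta_j=\int_0^n\mu(u)\,du$.

Apply Lemma 7 to the values of the runs, with $M=\lceil n/u\rceil$, and round $qc$. This gives
$$\mu(u)\le R\log_2(2n/u)\qquad(0<u\le n).$$
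For $u\ge4k$ put $w=\lfloor u/(4k)\rfloor$. Apply Lemma 7 with $M=4$ to the at most $n/w$ numbers $f_b(iw)/w$ with $i\ge1$. For every index that is not exceptional, Lemma 8 applied to each $qf_b$ gives $\delta_j\le4kw\le u$. Hence
$$\mu(u)\le2n/w\le16nk/u\qquad(u\ge4k).$$
If $R\le4k$, the first bound integrates to $O(nR)=O(nk)$. Otherwise use the first bound below $u=4kn/R$ and the second above it. Both integrals are $O(nk\log(2R/k))$. □

**Lemma 10.** *Let $k\le R\le n$. Suppose that every sorted point of $[0,1]^n\setminus P_I$ violates a valid sorted inequality with at most $R$ runs. Then the rank of $P$ is $O(nk\log(2R/k))$.*

*Proof.* Fix a division of the blocks into at most $R$ intervals. The valid sorted inequalities that are constant on these intervals form a cone, given by a system in at most $R+1$ variables with integer coefficients of absolute value at most $n$. By Cramer's rule it is generated by integral inequalities with $\log(1+\|c\|_1)=O(R\log2n)$. These generators and their permuted copies describe $P_I$ inside the cube. It therefore suffices to bound the number of rounds needed for one such $c$.

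Put $c_0=c$, $q_0=1$ and $\delta_0=0$. For $j\ge1$ let $q_j$ and $c_j$ attain $\delta_j$. Then $q_j/q_{j+1}\le9$, and $q_{j_0}\|c\|\le1$ for some $j_0=O(R\log2n)$.

For an invariant polytope $K$ with $S\subseteq K\subseteq[0,1]^n$ and a sorted vector $c'$, put
$$\operatorname{gap}_K(c')=\max_{x\in K}c'^tx-\max_{x\in S}c'^tx.$$
Both maxima are attained at sorted points. So on sorted vectors the gap is positively homogeneous and 1-Lipschitz for $\|\cdot\|$. The gap of $c_{j_0}$ over the cube is therefore at most $\delta_{j_0}+1$. Moreover, $\operatorname{gap}_K(c_{j+1})=0$ implies
$$\operatorname{gap}_K(c_j)\le\|c_j-(q_j/q_{j+1})c_{j+1}\|\le\delta_j+9\delta_{j+1}.$$

Treat $c_{j_0},\dots,c_0$ in turn. For each of them, lower the integer right-hand side by one unit at a time until the gap is zero, always adding all permuted copies of the inequality. This produces a chain of invariant polytopes as in Lemma 6, of length
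$$T\le j_0+2+10\sum_j\delta_j.$$
Lemma 9 bounds the sum. Finally $R\log2n=O(n\log2R)$ and $\log_22R\le k\log_2(2R/k)$. □

**Theorem 1.** *Let $0\le r\le n/2$. Among the rational polytopes in $[0,1]^n$ whose integer points are invariant under permutations within two blocks of sizes $n-r$ and $r$, the largest rank is $\Theta(n\log(r+2))$.*

*Proof.* For bounded $r$, the lower bound is given by $E(\emptyset)$. For large $r$, the first family has $L\ge n/8$ and $\log m=\Omega(\log r)$, so Lemma 5 applies.

For the upper bound we may assume $S\ne\emptyset$. Let a sorted point violate a valid sorted inequality $f(a)\le g(a')$, where $a'\in\{0,\dots,r\}$. Let $a^*$ maximize $f$.

For each $a'$, take the largest $a\le a^*$ with $f(a)\le g(a')$, if there is one, and choose a nondecreasing line above $f$ that touches it there. Similarly choose a nonincreasing line at the smallest such $a\ge a^*$. Let $\hat f$ be the minimum of all these lines and the constant $f(a^*)$.

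Then $\hat f\ge f$, so the point still violates $\hat f(a)\le g(a')$. This inequality is valid, because $f(a)\le g(a')$ implies $\hat f(a)\le g(a')$. As a minimum of at most $2r+3$ lines, $\hat f$ has at most $4r+5$ different increments. Apply Lemma 10 with $R=\min(n,5r+5)$, and with $k=2$, or $k=1$ if $r=0$. □

**Theorem 2.** *Let $2\le k\le n$. Among the rational polytopes in $[0,1]^n$ whose integer points are invariant under permutations within the blocks of some partition into $k$ blocks, the largest rank is $\Theta(nk\log(2n/k))$.*

*Proof.* The upper bound is Lemma 10 with $R=n$, or [2] if there are no integer points.

Refining a partition preserves invariance, so the largest rank is nondecreasing in $k$. For $k<770$ the lower bound thus follows from Theorem 1 with $r=\lfloor n/2\rfloor$.

Let $C$ be a large constant. For $770\le k\le n/C$, the second family has $d=\Omega(k)$, $L=\Omega(n/k)$, $\log m=\Omega(\log(n/k))$ and $\log H=\Omega(k)$. Lemma 5 gives the claim. For $k>n/C$, use $\lfloor n/C\rfloor$ blocks to obtain rank $\Omega(n^2)$, or use $E(\emptyset)$ if $n$ is bounded. □

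### 3.4 Discussion

The logarithm arises because a valid inequality can distinguish coordinates of the same type. In our families, the inequality $s^*\ge0$ bends at the midpoint of every $I_v$, and each bend is much smaller than the previous one. An integral inequality cannot imitate the bend on $I_v$ until its coefficients are large enough, and passing that threshold costs a number of rounds proportional to $|I_v|$. The thresholds lie at different scales, so the costs add up, and every coordinate is paid for once at each level of the dyadic tree. To prescribe these bends with two types we needed the second block to be long. Theorem 1 shows that this is unavoidable.

## 4 Conclusion

We have determined the order of the largest Gomory-Chvátal rank for two types of coordinates with any prescribed block sizes, and for $k\ge2$ types when the block sizes are free. With two types, superlinear rank is possible exactly when the smaller block grows with $n$. We made no attempt to optimize the constants. The order of the largest rank remains open for general prescribed sizes of three or more blocks, and for other permutation groups such as wreath products.

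## References

[1] Y. Benchetrit, S. Fiorini, T. Huynh, S. Weltge, *Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank*, Mathematics of Operations Research 43 (2018).

[2] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, *On the Chvátal rank of polytopes in the 0/1 cube*, Discrete Applied Mathematics 98 (1999) 21–27.

[3] V. Chvátal, W. Cook, M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra and its Applications 114/115 (1989) 455–499.

[4] A. Del Pia, *A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube*, arXiv:2609.32210, 2026.

[5] F. Eisenbrand, A.S. Schulz, *Bounds on the Chvátal rank of polytopes in the 0/1-cube*, Combinatorica 23 (2003) 245–261.

[6] Y. Faenza, V. Verdugo, J. Verschae, M. Villagra, *Linear programming hierarchies collapse under symmetry*, arXiv:2511.07766, 2025.

[7] C. Kızılkale, *A family of polytopes in the 0/1-cube with Gomory-Chvátal rank at least ((1+1/6)n − 4)*, preprint, 2012.

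[8] S. Pokutta, G. Stauffer, *Lower bounds for the Chvátal-Gomory rank in the 0/1 cube*, Operations Research Letters 39 (2011) 200–203.

[9] T. Rothvoß, L. Sanità, *0/1 polytopes with quadratic Chvátal rank*, Operations Research 65 (2017). Lemma numbers refer to arXiv:1204.4753.

[10] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
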